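# The Optimal Uplink Load of Cooperative Gradient Coding: $s$ Neighbors Give a Gain of $\log s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding, each of $M$ clients listens to $s$ neighbors and sends one message to a parameter server (PS), which must recover the exact sum of all updates. Client-to-client links succeed with probability $p_a$, uplinks succeed with probability $p_b$, and a client knows only what it has received itself. We determine the optimal uplink load of linear codes in this setting, including the leading constant. Exact aggregation has a sharp threshold at $s=\log M/\log\frac{1}{1-p_ap_b}$. Everywhere above the threshold the optimal load is $\Theta(1/\log s)$ updates per client, and for $s\gg\log M$ it is
$$(1+o(1))\,\frac{\log(1/p_a)}{p_b\log s}.$$
We also find how the constant depends on the target outage probability. If the link states were announced, the load would be $\Theta(1/s)$, so not knowing them reduces the gain of cooperation exponentially. The converse holds for every topology, field and sub-packetization, and for two broad classes of nonlinear codes.

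## I. Introduction

Federated learning (FL) trains a model by repeatedly summing the clients' updates at a PS [2]. Over wireless links some updates are lost, and aggregating only the survivors can bias the model when data are heterogeneous [3]. In semi-decentralized FL, clients relay for one another. The relaying scheme of [4] gives an unbiased estimate of the sum, using weights computed from the link statistics.

Weng, Li, Xiao and Skoglund [1] asked for the exact sum, without dataset sharing or advance knowledge of connectivity. Their cooperative gradient coding (CoGC) runs a gradient code [5] on updates exchanged over device-to-device (D2D) links. A client contributes only if it hears all $s$ neighbors. At fixed link quality, the outage probability therefore tends to one as the network grows, whatever $s$ is (Section II-D). The follow-up works [6], [7] use incomplete receptions by decoding individual updates. Decoding all updates requires at least one full update per client on the uplink. It has remained unknown when exact aggregation is possible in this network and how much uplink it needs.

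Existing limits for coded aggregation do not answer this question. If the data placement is known to the encoders, the optimal linear load is the reciprocal of the surviving replication [8], [9]. Hierarchical aggregation [10]–[12] allows first-hop erasures, but lets the relays' messages depend on the global erasure pattern. In the network of [1], the channel chooses the placement and each client sees only its own part. Clients must therefore avoid double counting without knowing who else holds an update.

The contributions of this paper are the following.

- **A new converse.** A non-asymptotic bound shows that cooperation with $s$ neighbors can reduce the load by at most a factor of order $\log s$, on any topology (Theorem 2).
- **A matching code.** A line-sum code attains this bound on the cyclic topology of [1]. Its load vanishes all the way down to the threshold at which some client becomes disconnected from the PS.
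- **The load–outage tradeoff.** We obtain the optimal load to leading order on the whole feasible side of the threshold, including exponentially small outage targets (Theorem 1).

## II. Preliminaries and System Model

Logarithms are natural. Clients are indexed modulo $M$, and an *arc* is a set of cyclically consecutive clients.

### A. Aggregation in FL

In each round, client $k$ holds a weighted update $x_k\in\mathbb F^d$, and the PS needs $x_\Sigma=\sum_kx_k$. The field $\mathbb F$ may be $\mathbb R$. For updates quantized to integers, it may be a prime field large enough to avoid wrap-around. Our construction assumes that $\mathbb F$ has characteristic zero or larger than $s$. The converse needs no assumption on $\mathbb F$.

### B. Semi-Decentralized Network

Client $m$ listens to a set $\mathcal N_m\ni m$. Unless stated otherwise, the topology is the cyclic one of [1]:
$$\mathcal N_m=\{m,m+1,\dots,m+s\},\qquad s<M.$$
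Fix $p_a,p_b\in(0,1)$ and write $q_a=1-p_a$, $q_b=1-p_b$. A round has two stages.

**(a) D2D stage.** Client $m$ obtains the updates indexed by $\mathcal S_m\subseteq\mathcal N_m$. This set contains $m$, and contains each other member of $\mathcal N_m$ with probability $p_a$.

**(b) Uplink stage.** Each client sends one message, which arrives with probability $p_b$. The clients whose messages arrive form the set $\mathcal R$.

All links are independent. We call $(\mathcal S_1,\dots,\mathcal S_M,\mathcal R)$ the *link pattern*.

### C. Codes, Load and Outage

A *code* specifies, for each $m$ and each value of $\mathcal S_m$, an encoder mapping $(x_k)_{k\in\mathcal S_m}$ to $\mathbb F^\ell$. The code is *linear* if all these maps are linear. Their dependence on $\mathcal S_m$ is arbitrary.

As in [8], [9], we count field symbols, and the *load* is $L=\ell/d$. Each message also carries $\mathcal S_m$ in an $s$-bit header. The header is not counted, since one header serves arbitrarily many length-$d$ chunks of an update. In the converse, the PS is given the entire link pattern.

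A link pattern is an *outage* if two inputs with different sums produce the same received messages. Let $P_O$ be the probability of an outage, and define
$$L^\star(M,s,\varepsilon)=\inf\{L:\ \text{some linear code, with any } d, \text{ has load } L \text{ and } P_O\le\varepsilon\}.$$
Shared randomness that is independent of the links does not help, since it can be fixed to its best value.

### D. Two Elementary Bounds

Call client $k$ *isolated* if no member of $\mathcal R$ holds $x_k$. This forces an outage and has probability $q_b(1-p_ap_b)^s$. Clients at distance at least $s+1$ from one another are isolated independently. Hence every code, linear or not, satisfies
$$P_O\ge1-\exp\Big(-\Big\lfloor\frac M{s+1}\Big\rfloor q_be^{-\beta_0s}\Big),\qquad \beta_0:=\log\frac1{1-p_ap_b}.\tag{1}$$

CoGC has load $1$. It needs $M-s$ clients that hear all their neighbors and reach the PS. By Markov's inequality, it succeeds with probability at most
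$$\frac{Mp_a^sp_b}{M-s}\le(s+1)p_a^s.$$
This tends to zero as $s\to\infty$, and (1) covers bounded $s$. So its success probability tends to zero as $M\to\infty$, uniformly in $s$.

## III. Line-Sum Cooperative Coding

A client rarely hears all its neighbors, but it hears many complete groups of slightly fewer than $\log s/\log(1/p_a)$ clients. It can send combinations of the sums of those groups. Sums over fixed disjoint groups are familiar from [5], [13]. With disjoint groups, however, a single group that nobody hears causes an outage. We therefore use overlapping groups whose sums form an erasure code of rate $1-o(1)$.

Fix $\delta\in(0,1/4)$, let $s$ be large, and set
$$\kappa=\Big\lfloor\frac{(1-4\delta)\log s}{\log(1/p_a)}\Big\rfloor,\quad t=\lceil s^{1-3\delta}\rceil,\quad d=\lceil s^{1-2\delta}\rceil,\quad B=\lceil s^{1-\delta}\rceil,$$
$$J=d+2t,\qquad N=\kappa B,\qquad h=s-N+1.$$
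Then $tp_a^\kappa\ge s^\delta$, $J\sim d$, $J\kappa=o(B)$ and $N=o(s)$.

**Blocks.** The blocks are the arcs $\{v+1,\dots,v+N\}$ with offsets $v=0,N,\dots,(\lceil M/N\rceil-1)N$. If the last block overlaps the first, the shared clients contribute the zero vector to the last block. The block sums then add up to $x_\Sigma$.

The *helpers* of the block with offset $v$ are the $h$ clients $v+N-s,\dots,v$. Each helper lies outside the block and listens to all of it. An arc of length $n$ contains at most $n/N+2$ offsets. In particular, each client helps at most $2s/N$ blocks.

**Line sums.** Label the clients of a block by the grid points $(i,b)$, with $0\le i<\kappa$ and $0\le b<B$. Regard the contribution of $(i,b)$ as a polynomial $x_{i,b}(z)$ of degree less than $d$. For each slope $j\in\{0,\dots,J-1\}$ and integer $u$, define
$$\Lambda_{j,u}=\{(i,b):b+ji=u\},\qquad \sigma_{j,u}=\sum_{(i,b)\in\Lambda_{j,u}}x_{i,b}(j).$$
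The nonempty sets $\Lambda_{j,u}$ are called *lines*, and are distinguished by their indices $(j,u)$. A line has at most $\kappa$ points. Two lines share at most one point, and lines of equal slope are disjoint. The number of lines in a block is at most
$$J(B+J\kappa)=(1+o(1))Nd/\kappa.\tag{2}$$

This is the geometry of the Mojette transform [14], with the difference that each slope reads a different Reed–Solomon symbol of the update. The next proof adapts the moment identities of the Radon transform.

**Lemma 1.** *Regard the line sums of a block as linear forms in the updates. Their span contains all coordinates of the block sum. Deleting any $t$ or fewer lines does not change this span.*

*Proof.* Define
$$\mu_n(z)=\sum_{i,b}(b+zi)^nx_{i,b}(z).$$
Then $\deg\mu_n<d+n$ and $\mu_n(j)=\sum_uu^n\sigma_{j,u}$. The slopes are distinct in $\mathbb F$, and so are the relevant values of $u$, because they lie in $[0,s)$. The polynomial $\mu_0$ is the block sum, so interpolation proves the first claim.

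For the second claim, it suffices to show that an input with at most $t$ nonzero line sums has none. For such an input, all line sums vanish on at least $J-t=d+t$ slopes. Hence $\mu_n\equiv0$ for every $n<t$. For each slope $j$ we get $\sum_uu^n\sigma_{j,u}=0$ for $n=0,\dots,t-1$. This is a Vandermonde system in at most $t$ nonzero unknowns, so all of them vanish. ∎

**Transmission.** A helper *sees* a line if it has received the updates of all clients on it. Client $m$ sends the $\ell$ symbols
$$y_{m,n}=\sum_{\Lambda\text{ seen by }m}c_{m,n,\Lambda}\,\sigma_\Lambda,\qquad n=1,\dots,\ell,$$
where $\Lambda$ ranges over the lines of the blocks that $m$ helps. The coefficients $c$ are fixed in advance.

**Aggregation.** Let $V$ be the span of all line sums, and let $V(m)$ be the span of those seen by $m$. If the received forms span $V$, Lemma 1 lets the PS compute $x_\Sigma$ by solving a linear system.

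**Lemma 2.** *The coefficients can be chosen so that the received forms span $V$ for every link pattern satisfying*
$$\dim V-\dim\sum_{m\in\mathcal R\setminus E}V(m)\le\ell|E|\qquad\text{for all }E\subseteq\mathcal R.\tag{3}$$
*If $\mathbb F$ is finite, $d$ and $\ell$ may have to be multiplied by a common factor.*

*Proof.* We use the defect form of Rado's theorem [15, Sec. 11.2]. Given finite sets of vectors $A_1,\dots,A_n$, one can pick $v$ linearly independent vectors from distinct sets if and only if
$$\operatorname{rank}\Big(\bigcup_{i\in I}A_i\Big)+n-|I|\ge v\quad\text{for all }I\subseteq\{1,\dots,n\}.$$
Take $\ell$ copies of the set of line sums seen by each $m\in\mathcal R$, and take $v=\dim V$. The condition follows from (3), with $E$ the set of clients that have no copy in $I$.

Thus, for each pattern satisfying (3), some $v\times v$ minor of the received forms is a nonzero polynomial in $c$. The product of these finitely many polynomials is nonzero at some point over $\mathbb F$ if $\mathbb F$ is infinite, and over a finite extension otherwise. A code over an extension of degree $f$ is an $\mathbb F$-linear code with parameters $(fd,f\ell)$. ∎

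Over $\mathbb R$, independent Gaussian coefficients work with probability one.

## IV. Performance Analysis

### A. Optimal Load and Outage

For $0<\beta\le\beta_0$, define $\theta(\beta)$ and $\rho(\beta)$ by
$$q_b+p_be^{-\theta(\beta)}=e^{-\beta},\qquad \rho(\beta)=\frac{\beta}{\theta(\beta)},\tag{4}$$
and put $\rho(0)=p_b$. This is the effective capacity [16] of the on–off uplink. The function $\rho$ is continuous, and it is decreasing because $\beta$ is concave in $\theta$. Its last value is $\rho(\beta_0)=\beta_0/\log(1/q_a)>0$.

**Theorem 1.** *Fix $p_a,p_b,\varepsilon_0\in(0,1)$. Consider a sequence of triples $(M,s,\varepsilon)$ with $s\to\infty$, $s<M$, $0<\varepsilon\le\varepsilon_0$ and*
$$\frac{\log(M/\varepsilon)}s\to\beta\in[0,\infty].$$
*If $\beta>0$, assume also that $M/s\to\infty$, which is automatic for fixed $\varepsilon$.*

*(i) If $\beta>\beta_0$, then for large $s$ no code of any load has $P_O\le\varepsilon$.*

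*(ii) If $\beta<\beta_0$, then*
$$\boxed{\,L^\star(M,s,\varepsilon)=(1+o(1))\,\frac{\log(1/p_a)}{\rho(\beta)\,\log s}\,}$$

*(iii) Fix $\delta\in(0,1)$. On any topology with at most $Ms$ directed D2D links, linear codes of load at most $(1-\delta)\log(1/p_a)/(p_b\log s)$ have $P_O\to1$.*

The proof is in Appendix A. By (iii), the cyclic topology is asymptotically optimal when $\beta=0$. Since $\rho(\beta_0)>0$, a load of $O(1/\log s)$ already attains the threshold and the outage exponent allowed by (1).

**Remark 1 (the price of unknown link states).** Suppose the link pattern is announced before the uplink stage. Over $\mathbb R$, the optimal linear load is then $1/r$, where $r$ is the smallest number of members of $\mathcal R$ holding any one update [9, Thm. 1]. We always have $r\le s+1$. For $\beta<\beta_0$, the binomial estimate (6) below gives $r=\Omega(s)$ with probability at least $1-\varepsilon$. The load is thus $\Theta(1/s)$, compared with $\Theta(1/\log s)$ in Theorem 1.

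**Remark 2 (unequal links).** Condition (3) is equivalent to the existence of the selection in Rado's theorem, and additional successful links preserve that selection. The code therefore keeps its guarantee on independent links with unequal, unknown success probabilities, provided these are at least $p_a$ and $p_b$.

### B. A Converse for Every Topology

The lower bounds on the load come from the following finite-size inequality.

**Theorem 2.** *Consider any topology and any linear code of load $L$ over any field. Fix the value of $\mathcal R$ and a nonempty set $K$ of clients. Put*
$$D=\frac1{|K|}\sum_m|\mathcal N_m\cap K|,\qquad \lambda=\frac L{|K|}\,\big|\{m\in\mathcal R:\mathcal N_m\cap K\ne\emptyset\}\big|.$$
*For every real $\kappa>0$ with $\kappa\lambda<1$,*
$$\Pr[\text{no outage}\mid\mathcal R]\le\frac{e\,D\,p_a^{\kappa-1}}{1-\kappa\lambda}.\tag{5}$$

The proof is in Appendix B. On the cyclic topology, $D=s+1$ for every $K$. The bound does not depend on $d$, so it covers interference alignment with arbitrarily large sub-packetization. It also holds if the clients know $\mathcal R$. The loss in Remark 1 is therefore caused by the unknown D2D states.

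**Proposition 1.** *All the converse statements above also hold for*

*(a) codes with arbitrary encoders, if each non-outage pattern has an affine decoder;*

*(b) codes over $\mathbb R$ with arbitrary decoders, if each encoder is continuously differentiable on a dense open set.*

The proof is in Appendix D.

### C. Consequence for Convergence

**Corollary 1.** *Suppose $s/\log(MT/\varepsilon)\to\infty$. At load $(1+o(1))\log(1/p_a)/(p_b\log s)$, with probability at least $1-\varepsilon$, all $T$ rounds of FL produce exactly the global models obtained with perfect links.*

*Proof.* Apply Theorem 1(ii) with target $\varepsilon/T$ and take a union bound over the rounds. ∎

This event depends only on the links. Conditionally on it, every convergence guarantee for perfect links holds unchanged, for any degree of data heterogeneity.

## V. Numerical Illustration

The table evaluates the limits in Theorem 1 for $q_a=q_b=q$ and fixed $\varepsilon$. The entries are computed from the formulas, not simulated.

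| $q$ | Threshold for $s/\log M$ | $L^\star\log s$ at $\beta=0$ | $L^\star\log s$ as $\beta\uparrow\beta_0$ |
|---|---|---|---|
| 0.1 | 0.60 | 0.117 | 0.146 |
| 0.3 | 1.49 | 0.510 | 0.638 |
| 0.5 | 3.48 | 1.386 | 1.670 |

In these cases, operating next to the threshold increases the constant by at most about 25%.

Theorem 2 is also informative at finite size. Take $q_a=1/2$, $s=1000$ and $\kappa=18$. A linear code that delivers at most $Md/20$ symbols to the PS then succeeds with probability below $0.21$, although each update is held by about 500 clients.

## VI. Conclusion

We have determined the threshold for exact aggregation in the semi-decentralized network of [1], and the optimal linear uplink load above it. Without shared link states, $s$ neighbors reduce the load by a factor of order $\log s$, and line-sum codes attain the best constant.

It remains open whether the converse holds over finite alphabets when both the encoders and the decoder are nonlinear. We have not treated the critical case $\beta=\beta_0$ or the numerical conditioning of the real-valued decoder.

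## Appendix A: Proof of Theorem 1

### 1) Achievability in (ii)

Fix $\beta'\in(\beta,\beta_0)$ and put $\theta'=\theta(\beta')$. Fix $\rho'$ with $\beta/\theta'<\rho'<\rho(\beta')$. Choose $\gamma\in(0,1/2)$ so small that
$$(1-\gamma)\beta_0-\mathsf H(\gamma)>\beta',\qquad c:=\beta'-\theta'(\rho'+3\gamma)>0,$$
where $\mathsf H$ is the binary entropy in nats. Use the code of Section III with
$$\ell=\Big\lceil\frac{(1+\delta)d}{\kappa\rho'}\Big\rceil.$$

**Lemma 3.** *The following hold simultaneously with probability $1-o(\varepsilon)$.*

- *(G1) For every block and every $t$ of its lines, at least $\gamma h$ of its helpers lie in $\mathcal R$ and see one of these lines.*
- *(G2) For every block and every $t$ of its lines of equal slope, fewer than $\gamma h$ of its helpers see none of them.*
- *(G3) Every arc of length $w$ contains at least $\rho'(w-s)+3\gamma w$ members of $\mathcal R$. Moreover, $|\mathcal R|\ge(\rho'+3\gamma)M$.*

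*Proof.* We have $\varepsilon=Me^{-(\beta+o(1))s}$. There are at most $Ms^{2t}=Me^{o(s)}$ choices of a block and $t$ of its lines.

For (G1), fix such a choice and one helper. Let
$$\xi=\sum_\Lambda p_a^{-|\Lambda|}\,\mathbf 1\{\Lambda\text{ is seen}\},$$
summed over the $t$ lines. Then $\mathbb E\xi=t$ and
$$\mathbb E\xi^2=\sum_{\Lambda,\Lambda'}p_a^{-|\Lambda\cap\Lambda'|}\le tp_a^{-\kappa}+t^2/p_a.$$
By Cauchy–Schwarz, $\Pr[\xi>0]\ge(s^{-\delta}+1/p_a)^{-1}=p_a-o(1)$. Each helper is therefore counted in (G1) independently, with probability $\pi\ge p_ap_b-o(1)$. For large $s$,
$$\Pr[\mathrm{Bin}(h,\pi)<\gamma h]\le e^{h\mathsf H(\gamma)}(1-\pi)^{(1-\gamma)h}\le e^{-\beta's}.\tag{6}$$
A union bound shows that (G1) fails with probability $o(\varepsilon)$.

For (G2), lines of equal slope are disjoint. A helper thus misses all $t$ lines with probability at most $(1-p_a^\kappa)^t\le e^{-s^\delta}$. The failure probability is at most $Me^{o(s)}2^he^{-\gamma hs^\delta}=o(\varepsilon)$.

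For (G3), Chernoff's bound and (4) give
$$\Pr[\mathrm{Bin}(w,p_b)\le y]\le e^{\theta'y-\beta'w}.$$
The failure probability is therefore at most
$$Me^{-\theta'\rho's}\sum_{w\ge1}e^{-cw}+e^{-cM}.$$
The first term is $o(\varepsilon)$ because $\theta'\rho'>\beta$. The second is $o(\varepsilon)$ because $M>s$, and because $M/s\to\infty$ when $\beta>0$. ∎

We now show that (G1)–(G3) imply (3) for large $s$. Fix $E\subseteq\mathcal R$. Call a line *missing* if no helper of its block in $\mathcal R\setminus E$ sees it. The *deficiency* of a block is the dimension lost from the span of its line sums when its missing lines are deleted. The left side of (3) is at most the sum of the deficiencies. Call a block *starved* if fewer than $\gamma h$ of its helpers lie in $\mathcal R\setminus E$.

*Blocks that are not starved.* By (G2), such a block has fewer than $t$ missing lines of each slope. Its deficiency is thus at most $Jt$.

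If its deficiency is positive, Lemma 1 shows that it has more than $t$ missing lines. Apply (G1) to $t$ of them. The helpers it provides must lie in $E$, so the block has at least $\gamma h$ helpers in $E$. Each client helps at most $2s/N$ blocks. Since $t=o(B)$, the total deficiency of these blocks is at most
$$\frac{2s|E|}{N\gamma h}\,Jt=o(d/\kappa)\,|E|.\tag{7}$$

*Starved blocks.* We claim that there are at most $|E|/(\rho'N)$ of them. The union of their helper arcs is either the whole cycle or a disjoint union of maximal arcs. Let $A$ be one such component, of length $w\ge h$.

Take a minimal cover of $A$ by helper arcs of starved blocks. No client lies in three of its arcs, because among three equal-length arcs through a point, the middle one is covered by the other two. The cover therefore has at most $2w/h$ arcs, and
$$|A\cap(\mathcal R\setminus E)|\le2\gamma w.$$

If $A$ is a proper arc, (G3) and $N=o(h)$ give
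$$|E\cap A|\ge\rho'(w-s)+\gamma w\ge\rho'(w-s+3N).$$
The blocks whose helper arcs lie in $A$ have offsets in an arc of length $w-h+1=w-s+N$. There are at most $(w-s+3N)/N\le|E\cap A|/(\rho'N)$ such blocks. Summing over the components proves the claim in this case.

If $A$ is the whole cycle, (G3) gives $|E|\ge(\rho'+\gamma)M\ge\rho'(M+N)$. There are at most $(M+N)/N$ blocks in total, so the claim holds again.

By (2), the starved blocks have total deficiency at most $(1+o(1))\,d|E|/(\kappa\rho')$. Adding (7) proves (3).

Lemma 2 now gives $P_O\le\varepsilon$ for large $s$, at load
$$\frac\ell d=\frac{1+\delta+o(1)}{1-4\delta}\cdot\frac{\log(1/p_a)}{\rho'\log s}.$$
Letting $\delta\downarrow0$, $\rho'\uparrow\rho(\beta')$ and $\beta'\downarrow\beta$ proves the upper bound.

### 2) Part (i)

We use the following fact twice. If $A\to\infty$ and $0<\varepsilon\le\varepsilon_0$, then eventually
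$$(1-o(1))(1-e^{-A\varepsilon})>\varepsilon.\tag{8}$$
Indeed, concavity gives $(1-e^{-A\varepsilon})/\varepsilon\ge(1-e^{-A\varepsilon_0})/\varepsilon_0\to1/\varepsilon_0>1$.

If $\beta>\beta_0$, then $\lfloor M/(s+1)\rfloor q_be^{-\beta_0s}/\varepsilon\to\infty$. Part (i) follows from (1) and (8).

### 3) Part (iii) and the converse in (ii)

Write $\rho=\rho(\beta)$, or $\rho=p_b$ for part (iii). Suppose that, along a subsequence,
$$L\le(1-\delta)\frac{\log(1/p_a)}{\rho\log s}$$
for a fixed $\delta\in(0,1)$. Put
$$\rho_1=(1+\delta/2)\rho,\qquad\kappa=\frac{(1+\delta/2)\log s}{\log(1/p_a)}.$$

Call $\mathcal R$ *bad* if there is a nonempty set $K$, with $D\le s+1$, such that at most $\rho_1|K|$ members of $\mathcal R$ listen to $K$. For this $K$ we have $\kappa\lambda\le(1+\delta/2)^2(1-\delta)<1$. Theorem 2 then gives
$$\Pr[\text{no outage}\mid\mathcal R]=O(s^{-\delta/2}),$$
uniformly over bad $\mathcal R$. Hence
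$$P_O\ge(1-o(1))\Pr[\mathcal R\text{ is bad}].\tag{9}$$

If $\rho=p_b$, take $K$ to be all clients. Then $D\le s+1$ on any topology with at most $Ms$ links. Also $|\mathcal R|\le\rho_1M$ with probability tending to one. This proves (iii), and the converse in (ii) for $\beta=0$.

Now let $0<\beta<\beta_0$. Put $\theta=\theta(\beta)$ and $u=p_be^{\beta-\theta}$. By (4), $1-u=q_be^\beta$, so $0<u<p_b$. The binary divergence is
$$\mathrm{KL}(u\|p_b)=\beta-\theta u=\theta(\rho-u),$$
and in particular $u<\rho$.

Let $w=\lceil s\rho_1/(\rho_1-u)\rceil$, so that $uw\le\rho_1(w-s)$. An arc of length $w$ is exactly the set of clients that listen to its last $w-s$ members. If it contains at most $uw$ members of $\mathcal R$, then $\mathcal R$ is bad. By Stirling's formula, this happens with probability at least
$$e^{-w\,\mathrm{KL}(u\|p_b)-o(s)}=e^{-(\beta_1+o(1))s},\qquad \beta_1=\frac{\theta\rho_1(\rho-u)}{\rho_1-u}<\theta\rho=\beta.$$

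There are $\lfloor M/w\rfloor$ disjoint arcs of length $w$, and their uplinks are independent. Hence $\Pr[\mathcal R\text{ is bad}]\ge1-e^{-A\varepsilon}$, where
$$A=\lfloor M/w\rfloor e^{-(\beta_1+o(1))s}/\varepsilon\to\infty.$$
By (8) and (9), $P_O>\varepsilon$ for large $s$. This completes the proof. ∎

## Appendix B: Proof of Theorem 2

The part of a message that the decoder uses must lie in a space determined by the other clients' messages. That space is independent of the sender's received set. We show that a random received set supports little of any fixed space, apart from a core of small dimension.

Set $x_k=0$ for $k\notin K$. Let $X_k$ be the $d$-dimensional space of linear forms in $x_k$. For a set $S$ of clients, put $X_S=\bigoplus_{k\in S\cap K}X_k$, and let $\pi_k:X_K\to X_k$ be the projection. A *product subspace* has the form $P=\bigoplus_{k\in K}P_k$ with $P_k\subseteq X_k$. For a subspace $W\subseteq X_K$, define
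$$\operatorname{wt}(W\mid P)=\sum_{k\in K}\dim\frac{\pi_kW+P_k}{P_k},\qquad\operatorname{wt}(W)=\operatorname{wt}(W\mid0).$$
This quantity is nondecreasing and subadditive in $W$, and nonincreasing in $P$. It also satisfies $\operatorname{wt}(W)\le\dim P+\operatorname{wt}(W\mid P)$.

**Lemma 4.** *For every real $\kappa>0$, one can assign to each subspace $Z\subseteq X_K$ a product subspace $P(Z)$ such that:*

*(a) $\dim P(Z)\le\kappa\dim Z$;*

*(b) $Z'\subseteq Z$ implies $P(Z')\subseteq P(Z)$;*

*(c) if $S$ contains each element of $K$ independently with probability $p\in(0,1)$, then*
$$\mathbb E\operatorname{wt}\big(Z\cap X_S\mid P(Z)\big)\le e\,p^\kappa\operatorname{wt}(Z).$$

The proof is in Appendix C.

Let $T$ be the span of the $d$ coordinates of $\sum_{k\in K}x_k$. Then $\operatorname{wt}(T)=|K|d$. For $m\in\mathcal R$, let $Y_m\subseteq X_{\mathcal S_m}$ be the span of the forms sent by $m$. Define
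$$Z=T+\sum_{m\in\mathcal R}Y_m,\qquad Z_m=\Big(T+\sum_{n\in\mathcal R\setminus\{m\}}Y_n\Big)\cap X_{\mathcal N_m},$$
$$\Xi=\sum_{m\in\mathcal R}\operatorname{wt}\big(Z_m\cap X_{\mathcal S_m}\mid P(Z_m)\big).$$

*The mean of $\Xi$ is small.* Given $\mathcal R$, the space $Z_m$ depends only on the sets $\mathcal S_n$ with $n\ne m$. It is therefore independent of $\mathcal S_m$.

The set $\mathcal S_m\cap K$ is distributed as $S\cap\mathcal N_m$, where $S$ is as in Lemma 4(c) with $p=p_a$, conditioned on $m\in S$ if $m\in K$. This conditioning increases a nonnegative expectation by a factor of at most $1/p_a$. Since $\operatorname{wt}(Z_m)\le|\mathcal N_m\cap K|\,d$, we obtain
$$\mathbb E[\Xi\mid\mathcal R]\le e\,p_a^{\kappa-1}D\,|K|d.\tag{10}$$

*Successful decoding makes $\Xi$ large.* If there is no outage, then $T\subseteq\sum_{m\in\mathcal R}Y_m$. In particular, $\dim Z\le\lambda|K|d$.

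Write any $\tau\in T$ as $\tau=\sum_my_m$ with $y_m\in Y_m$. Then
$$y_m=\tau-\sum_{n\ne m}y_n\in Z_m\cap X_{\mathcal S_m}.$$
Thus $T\subseteq\sum_m(Z_m\cap X_{\mathcal S_m})$. Lemma 4(b) gives $P(Z_m)\subseteq P(Z)$, so $\operatorname{wt}(T\mid P(Z))\le\Xi$. By Lemma 4(a),
$$|K|d=\operatorname{wt}(T)\le\dim P(Z)+\Xi\le\kappa\lambda|K|d+\Xi.$$
The absence of an outage therefore implies $\Xi\ge(1-\kappa\lambda)|K|d$. Markov's inequality and (10) give (5). ∎

## Appendix C: Proof of Lemma 4

For $d=1$, the space $C(Z)$ below is a member of the canonical filtration of a linear code [17]. Removing a dense part before sampling is also the idea behind [18], [19]. Here we need a version that is monotone in $Z$ and uniform in $d$.

Since $\pi_k(U\cap W)\subseteq\pi_kU\cap\pi_kW$, the function $\operatorname{wt}$ is submodular on subspaces. Hence
$$\varphi(W)=\kappa\dim W-\operatorname{wt}(W)$$
satisfies
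$$\varphi(U+W)+\varphi(U\cap W)\ge\varphi(U)+\varphi(W).\tag{11}$$
The function $\varphi$ takes finitely many values. By (11), the sum of two maximizers of $\varphi$ among the subspaces of $Z$ is again a maximizer. So there is a largest maximizer $C=C(Z)$. Put
$$P(Z)=\bigoplus_k\pi_kC.$$

*(a)* Since $\varphi(C)\ge\varphi(0)=0$, we have $\dim P(Z)=\operatorname{wt}(C)\le\kappa\dim C\le\kappa\dim Z$.

*(b)* Let $C'=C(Z')$. Then $\varphi(C\cap C')\le\varphi(C')$, so (11) gives $\varphi(C+C')\ge\varphi(C)$. As $C$ is the largest maximizer, $C'\subseteq C$.

*(c)* Write $P=P(Z)$. Let bars denote images in $\bigoplus_kX_k/P_k$, where weights are defined in the same way. For $W\subseteq Z$,
$$\operatorname{wt}(C+W)-\operatorname{wt}(C)=\operatorname{wt}(W\mid P)=\operatorname{wt}(\bar W).$$
Since $C\subseteq P$, we also have $\dim(C+W)-\dim C\ge\dim\bar W$. The inequality $\varphi(C+W)\le\varphi(C)$ now yields
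$$\operatorname{wt}(\bar W)\ge\kappa\dim\bar W\qquad\text{for every subspace }\bar W\subseteq\bar Z.\tag{12}$$

Put $\bar Z_S=\bar Z\cap\bar X_S$. When $S$ contains each element independently with probability $u$, define
$$g(u)=\mathbb E\dim\bar Z_S,\qquad f(u)=\mathbb E\operatorname{wt}(\bar Z_S).$$
The image of $Z\cap X_S$ lies in $\bar Z_S$, so it suffices to bound $f(p)$.

For $k\in S$, rank–nullity gives $\dim\pi_k\bar Z_S=\dim\bar Z_S-\dim\bar Z_{S\setminus\{k\}}$. For $k\notin S$, we have $\pi_k\bar Z_S=0$. Differentiating the polynomial $g$ (the Margulis–Russo formula) and using (12), we get
$$ug'(u)=u\sum_k\mathbb E\big[\dim\bar Z_{S\cup\{k\}}-\dim\bar Z_{S\setminus\{k\}}\big]=f(u)\ge\kappa g(u).$$
Thus $g(u)/u^\kappa$ is nondecreasing on $(0,1]$. Using (12) once more,
$$g(u)\le u^\kappa\dim\bar Z\le u^\kappa\operatorname{wt}(Z)/\kappa.$$

Let $v=pe^{1/\kappa}$. If $v>1$, then $ep^\kappa>1$, and the claim follows from $f(p)\le\operatorname{wt}(Z)$. Otherwise, since $f$ is nondecreasing,
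$$\frac{f(p)}\kappa\le\int_p^v\frac{f(u)}u\,du\le g(v)\le\frac{e\,p^\kappa\operatorname{wt}(Z)}\kappa.\qquad∎$$

## Appendix D: Proof of Proposition 1

In each case we construct a linear code of the same load that succeeds on every non-outage pattern of the given code. For a link pattern $\omega$, let $Y_\omega(x)$ denote the vector of received messages.

*(a)* Replace each encoder $f$ by the linear map $\tilde f$ with $\tilde f(v)=f(v)-f(0)$ on the standard basis vectors $v$. It uses only the updates available to $f$. Suppose $AY_\omega(x)+b=x_\Sigma$ for all $x$. Subtracting the identity at $x=0$ gives $A\tilde Y_\omega(v)=v_\Sigma$ for every basis vector $v$. Hence $A\tilde Y_\omega(x)=x_\Sigma$ for all $x$.

*(b)* There are finitely many encoders, so all are continuously differentiable on a common nonempty open set. For each pattern $\omega$ in turn, shrink this set to the open subset on which the Jacobian of $Y_\omega$ has maximal rank. All these Jacobians have constant rank on the resulting nonempty open set.

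Choose a point $x^\circ$ in this set and replace each encoder by its derivative at $x^\circ$. By the constant rank theorem, every $v\in\ker DY_\omega(x^\circ)$ is tangent to a curve through $x^\circ$ on which $Y_\omega$ is constant. If $\omega$ is not an outage, $x_\Sigma$ is constant on that curve, so $v_\Sigma=0$. The linearized messages therefore determine the sum. ∎
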